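# Measure Embeddings in Banach Spaces: An Elementary Viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sriperumbudur, Fukumizu and Lanckriet embedded probability measures into reproducing kernel Banach spaces (RKBSs). For a real translation invariant kernel, they showed that the embedding is injective if the spectral measure has full support, and that the converse holds if the kernel is symmetric. We derive both directions from one application of Fubini's theorem. The converse comes from an explicit pair of densities, $g(x)$ and $(1+\sin\langle a,x\rangle)g(x)$ with $g$ the Fejér density, and does not need the kernel to be symmetric. We also give short direct proofs of the accompanying embedding, density and consistency theorems.

## 1 Introduction

A kernel $K$ on a space $\mathcal X$ turns each probability measure into a function,

$$\mathbb P\mapsto\int_{\mathcal X}K(\cdot,x)\,d\mathbb P(x),\tag{1}$$

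so that distributions can be compared through a function space norm. For positive definite (pd) kernels, this idea underlies two-sample testing [8] and dimension reduction [6]. Using the RKBSs of [17], the paper [12] extended it to kernels that need not be pd or symmetric. That paper proves four theorems: a formula for the induced distance (Theorem 4), a density criterion for injectivity (Theorem 5), a spectral characterization of injectivity (Theorem 6), and a consistency bound (Theorem 9). We take the spectral characterization, which has the most substantial proof, as the main theorem, and we prove the other three as well.

The work in the main theorem lies in turning a gap in the spectrum into two distributions with the same embedding. Earlier proofs look for a signed measure that the kernel annihilates, and then write it as a difference of probability measures. Following [13, 14], the proof in [12] places two smooth bumps in the gap and inverts the Fourier transform. It then scales the result until a Cauchy-type density dominates it. Shorter proofs are known for pd kernels [7, 16]. The closest to ours is [7], which modulates a band-limited measure by a cosine. It uses the symmetry of the spectrum to fit in both frequencies of the cosine, avoids the origin to obtain mass zero, and normalizes by the total variation to obtain probability measures.

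Our contributions are as follows. *First*, in Section 4.1, we remove these three steps by writing down the densities directly:

$$g(x)\qquad\text{and}\qquad(1+\sin\langle a,x\rangle)\,g(x).\tag{2}$$

The second is nonnegative because $\sin\ge-1$, and has mass one because the sine is odd. Equality of the embeddings follows by taking an imaginary part. The symmetry hypothesis of [12] is never used. *Second*, in Sections 4 and 4.2, we obtain the remaining theorems without semi-inner-products, their Riesz representation theorem, or McDiarmid's inequality. *Third*, in Section 5, we show that the consistency theorem must be read with an attained Rademacher type, as its proof in [12] assumes.

The ingredients of (2) are not new. Modulating a band-limited measure is the idea of [7]. A factor $1+\sin$ appears in Stieltjes' examples for the moment problem [15], and [14, Section 4] perturbs even densities by a sine to make the kernel distance small. What we add is their combination, which makes the distance exactly zero with no further correction. The other arguments are classical, and are credited where they occur. All proofs are in the appendix, and none relies on a result of [12].

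## 2 Notation

For a finite complex Borel measure $\mu$ on $\mathbb R^d$, $d\ge1$, we write $\widehat\mu(\omega):=\int e^{-i\langle x,\omega\rangle}d\mu(x)$, and we use the same notation for densities. The support of $\mu$ is that of its total variation $|\mu|$. The space of continuous functions vanishing at infinity is $C_0(\mathcal X)$. We need two textbook facts from Fourier analysis; see [11, Chapter 1] and [5, Chapter XV].

$(f_1)$ If $\widehat\mu=0$, then $\mu=0$.

$(f_2)$ For $\epsilon>0$, the Fejér density
$$g_\epsilon(x):=\prod_{j=1}^d\frac{1-\cos\epsilon x_j}{\pi\epsilon x_j^2}$$
is an even probability density, positive almost everywhere. Its transform $\widehat{g_\epsilon}(\omega)=\prod_j(1-|\omega_j|/\epsilon)_+$ vanishes outside $(-\epsilon,\epsilon)^d$.

## 3 Preliminaries: Reproducing Kernels in Banach Spaces

**Definition 1** (RKBS [17]). *A reflexive Banach space $\mathcal B$ of functions on $\mathcal X$ is an RKBS if its dual $\mathcal B'$ is isometrically identified with a space of functions on $\mathcal X$, and point evaluations are continuous on both spaces.*

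The reproducing kernel of $\mathcal B$ is the function $K$ with $K(y,\cdot)\in\mathcal B$ and $K(\cdot,x)\in\mathcal B'$ that represents these evaluations:

$(a_1)$ the functional $K(\cdot,x)$ sends $f\in\mathcal B$ to $f(x)$;

$(a_2)$ the function identified with $T\in\mathcal B'$ is $y\mapsto T(K(y,\cdot))$.

For a measurable space $\mathcal X$, we use the assumption

$(a_3)$ every $K(y,\cdot)$ is measurable, and $\nu:=\sup_x\|K(\cdot,x)\|_{\mathcal B'}<\infty$.

In [12], $\mathcal B$ is also required to be uniformly convex and uniformly Fréchet differentiable (an *s.i.p. RKBS*). Boundedness is expressed there through the semi-inner-product kernel $G$, which satisfies $G(x,x)=\|K(\cdot,x)\|_{\mathcal B'}^2$ by its definition. Hence our $\nu$ is the $\nu$ of [12], and the assumptions made there imply $(a_3)$.

## 4 Embedding Probability Measures into an RKBS

For probability measures $\mathbb P$ and $\mathbb Q$, let
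$$\gamma_K(\mathbb P,\mathbb Q):=\sup_{\|f\|_{\mathcal B}\le1}\left|\int f\,d\mathbb P-\int f\,d\mathbb Q\right|.$$

**Theorem 2** (Embedding; [12, Theorem 4]). *Let $\mathcal B$ be an RKBS satisfying $(a_3)$. Then each $f\in\mathcal B$ is bounded and measurable, and the function in (1) is the element $T_{\mathbb P}:f\mapsto\int f\,d\mathbb P$ of $\mathcal B'$. Consequently,*
$$\gamma_K(\mathbb P,\mathbb Q)=\left\|\int K(\cdot,x)\,d\mathbb P(x)-\int K(\cdot,x)\,d\mathbb Q(x)\right\|_{\mathcal B'}.$$

The proof is that of [14, Theorem 1] and [12] with the Riesz representation step deleted. That step is unnecessary because $T_{\mathbb P}$ already lies in the target space $\mathcal B'$.

### 4.1 When does (1) separate distributions?

**Theorem 3** (Density criterion; [12, Theorem 5]). *Let $\mathcal B$ be an RKBS satisfying $(a_3)$. Then (1) is injective under either of the following conditions.*

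*(a) $\mathcal X$ is a locally compact Polish space, and $\mathcal B$ is dense in $C_0(\mathcal X)$.*

*(b) For every probability measure $\mu$ on $\mathcal X$, there is $p\in[1,\infty)$ such that $\mathcal B$ is dense in $L^p(\mathcal X,\mu)$.*

Here the Hilbert space argument of [6] applies unchanged. We now come to the main theorem. It concerns only the functions in (1), so it holds whether or not $K$ is a reproducing kernel.

**Theorem 4** (Spectral characterization; cf. [12, Theorem 6]). *Let $\Lambda$ be a finite complex Borel measure on $\mathbb R^d$ such that $\psi(x):=\int e^{i\langle x,\omega\rangle}d\Lambda(\omega)$ is real-valued, and let $K(x,y)=\psi(x-y)$. Then (1) is injective on the Borel probability measures on $\mathbb R^d$ if and only if $\operatorname{supp}(\Lambda)=\mathbb R^d$.*

In [12], the "only if" part is asserted for symmetric $K$ only. The complete proof of Theorem 4 is Section A.3, which uses nothing from the rest of the paper beyond $(f_1)$ and $(f_2)$.

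### 4.2 Consistency of the Empirical Distance

Let $X_1,\dots,X_m\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$ be independent, with empirical measures $\mathbb P_m$ and $\mathbb Q_n$. As is implicit in [12], the norms whose expectations we take are assumed to be measurable functions of the samples. This is automatic for separable $\mathcal B$, since the dual norm is then a countable supremum.

**Definition 5** (Type). *A Banach space has type $t\in[1,2]$ with constant $C^*$ if every finite family $(v_j)$ in it satisfies*
$$\Big(\mathbb E\Big\|\sum_j\varrho_jv_j\Big\|^t\Big)^{1/t}\le C^*\Big(\sum_j\|v_j\|^t\Big)^{1/t},$$
*where the $\varrho_j$ are independent uniform signs. The supremum of its types is denoted by $t^*$.*

**Theorem 6** (Consistency; cf. [12, Theorem 9]). *Let $\mathcal B$ be an RKBS satisfying $(a_3)$, and let $\mathcal B'$ have type $t$ with constant $C^*$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
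$$|\gamma_K(\mathbb P_m,\mathbb Q_n)-\gamma_K(\mathbb P,\mathbb Q)|\le2C^*\nu\big(m^{1-t}+n^{1-t}\big)^{1/t}+\sqrt{8\nu^2\Big(\frac1m+\frac1n\Big)\log\frac1\delta}.$$

Since $u^{1/t}$ and $\sqrt u$ are subadditive, the right side is at most the bound of [12],
$$2C^*\nu\big(m^{\frac{1-t}t}+n^{\frac{1-t}t}\big)+\sqrt{18\nu^2\log(4/\delta)}\,\big(m^{-\frac12}+n^{-\frac12}\big).\tag{3}$$

McDiarmid's inequality is used twice per sample in [12], and once in the Hilbert space proof of [8]. We instead symmetrize inside an exponential, a standard device [10]. What remains is a function of finitely many signs, for which Azuma's argument [1] reduces to $\cosh u\le e^{u^2/2}$.

**Remark 7.** The statement in [12] takes $t=t^*(\mathcal B')$, and its proof takes $C^*$ to be the type constant of $\mathcal B'$ at that exponent. Theorem 6 contains this statement whenever the supremum $t^*(\mathcal B')$ is attained. Otherwise the statement can be false, as Example 2 shows.

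## 5 Two Concrete Examples

**Example 1** ($K$ is not symmetric). Let $d=1$ and
$$\psi(x)=\frac{1-\cos x}{x}=\int_0^1\sin(x\omega)\,d\omega.$$
Then $\operatorname{supp}(\Lambda)=[-1,1]$. Since $\psi$ is odd, the converse in [12, Theorem 6] does not apply. Section A.3, with $a=2$ and $\epsilon=1$, shows that the densities $g_1(x)$ and $(1+\sin2x)g_1(x)$ have the same embedding.

**Example 2** ($t^*$ is not attained). For $k\ge4$, let $m_k=k^k$, $1/p_k=1/2-1/k$ and $1/q_k=1/2+1/k$. Let $\mathcal X$ be a disjoint union of sets $\mathcal X_k$ with $|\mathcal X_k|=8m_k^2$, and put
$$\mathcal B=\Big(\bigoplus_k\ell^{p_k}(\mathcal X_k)\Big)_{\ell^2},\qquad\mathcal B'=\Big(\bigoplus_k\ell^{q_k}(\mathcal X_k)\Big)_{\ell^2}.$$
This is an s.i.p. RKBS with $K(x,y)=\mathbb 1_{\{x=y\}}$, $\nu=1$ and $t^*(\mathcal B')=2$. However, no constant $C^*$ makes the bound (3) valid with $t=2$ for all $\mathbb P,\mathbb Q,m,n$. See Section A.5.

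## 6 Conclusion & Discussion

The spectral characterization follows from one identity applied to two measures: $\mathbb P-\mathbb Q$ for sufficiency, and a modulated Fejér density for necessity. It needs no tempered distributions, bump functions, decay estimates or decomposition of signed measures. The embedding and density theorems use only duality, and the geometry of $\mathcal B$ enters the consistency theorem only through the type inequality. These simplifications do not affect the computational difficulties identified in [12].

## A Appendix: Proofs

### A.1 Proof of Theorem 2

By $(a_2)$, a functional that vanishes on every $K(y,\cdot)$ is zero. By the Hahn–Banach theorem, these measurable functions therefore span a dense subspace of $\mathcal B$. By $(a_1)$, $\|f\|_\infty\le\nu\|f\|_{\mathcal B}$. Thus every $f\in\mathcal B$ is bounded and is a uniform limit of measurable functions, and $T_{\mathbb P}\in\mathcal B'$. By $(a_2)$, $T_{\mathbb P}$ is the function
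$$y\mapsto T_{\mathbb P}(K(y,\cdot))=\int K(y,x)\,d\mathbb P(x).$$
Finally, $\gamma_K(\mathbb P,\mathbb Q)=\|T_{\mathbb P}-T_{\mathbb Q}\|_{\mathcal B'}$ by the definition of the dual norm. ∎

### A.2 Proof of Theorem 3

Suppose $T_{\mathbb P}=T_{\mathbb Q}$, and let $\mu=(\mathbb P+\mathbb Q)/2$. Either condition makes $\mathcal B$ dense in $L^1(\mathcal X,\mu)$, because $C_0(\mathcal X)$ in case (a), and $L^p(\mathcal X,\mu)$ in case (b), map continuously onto a dense subspace of it. For a measurable set $A$ and any $f\in\mathcal B$,
$$|\mathbb P(A)-\mathbb Q(A)|=\left|\int(\mathbb 1_A-f)\,d(\mathbb P-\mathbb Q)\right|\le2\|\mathbb 1_A-f\|_{L^1(\mathcal X,\mu)}.$$
The infimum of the right side over $f$ is zero, so $\mathbb P=\mathbb Q$. ∎

### A.3 Proof of Theorem 4

For every finite complex measure $\mu$ and every $y\in\mathbb R^d$, Fubini's theorem gives
$$\int\psi(y-x)\,d\mu(x)=\int e^{i\langle y,\omega\rangle}\,\widehat\mu(\omega)\,d\Lambda(\omega).\tag{4}$$

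($\Leftarrow$) Let $\operatorname{supp}(\Lambda)=\mathbb R^d$, let $\mathbb P$ and $\mathbb Q$ have the same embedding, and put $\mu=\mathbb P-\mathbb Q$. By (4) and $(f_1)$, the finite measure $\widehat\mu\,d\Lambda$ is zero. The open set $\{\widehat\mu\ne0\}$ is therefore $|\Lambda|$-null, hence empty. By $(f_1)$ again, $\mathbb P=\mathbb Q$.

($\Rightarrow$) Let $\operatorname{supp}(\Lambda)\ne\mathbb R^d$. Choose a cube $a+(-\epsilon,\epsilon)^d$ with centre $a\ne0$ in the open complement of the support. For $d\mu=e^{i\langle a,x\rangle}g_\epsilon(x)\,dx$, the transform $\widehat\mu(\omega)=\widehat{g_\epsilon}(\omega-a)$ vanishes outside this cube, so the right side of (4) is zero. Since $\psi$ is real, the imaginary part of (4) reads
$$\int\psi(y-x)\sin\langle a,x\rangle\,g_\epsilon(x)\,dx=0\qquad\text{for all }y.$$
Hence $g_\epsilon(x)$ and $(1+\sin\langle a,x\rangle)g_\epsilon(x)$ have the same embedding. The latter is a probability density, because $\sin\ge-1$ and $\sin\langle a,x\rangle\,g_\epsilon(x)$ is odd. Since $a\ne0$, the two densities differ almost everywhere, so (1) is not injective. ∎

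### A.4 Proof of Theorem 6

We may assume $\nu>0$. Let $Z_1,\dots,Z_{m+n}$ be the pooled sample, with weights $w_j=1/m$ on the $X$'s and $w_j=-1/n$ on the $Y$'s. Let $(Z_j')$ be an independent copy of it, and write $\mathbb E'$ for expectation over the copy. Put
$$v_j:=w_j\big(K(\cdot,Z_j)-K(\cdot,Z'_j)\big),\qquad F(\varrho):=\Big\|\sum_j\varrho_jv_j\Big\|_{\mathcal B'}.$$
Then $\|v_j\|_{\mathcal B'}\le c_j:=2\nu|w_j|$. By the triangle inequality, the error to be bounded is at most
$$D:=\|T_{\mathbb P_m}-T_{\mathbb Q_n}-T_{\mathbb P}+T_{\mathbb Q}\|_{\mathcal B'}=\sup_{\|f\|_{\mathcal B}\le1}\Big|\mathbb E'\sum_jw_j\big(f(Z_j)-f(Z_j')\big)\Big|\le\mathbb E'\Big\|\sum_jv_j\Big\|_{\mathcal B'}.$$
Exchanging $Z_j$ and $Z'_j$ changes the sign of $v_j$ and preserves the joint law. Jensen's inequality therefore gives $\mathbb Ee^{sD}\le\mathbb E\,\mathbb E_\varrho e^{sF}$ for $s>0$.

Fix the samples. Flipping $\varrho_j$ changes $F$ by at most $2c_j$. So $F=F_1+\varrho_1H$, where $F_1=\mathbb E_{\varrho_1}F$ and $H$ do not depend on $\varrho_1$, and $|H|\le c_1$. Thus
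$$\mathbb E_{\varrho_1}e^{sF}=e^{sF_1}\cosh(sH)\le e^{sF_1+s^2c_1^2/2}.$$
The average $F_1$ obeys the same bounds under flips of the remaining signs. Repeating the step yields
$$\mathbb E_\varrho e^{sF}\le e^{s\,\mathbb E_\varrho F+s^2V/2},\qquad V:=\sum_jc_j^2=4\nu^2\Big(\frac1m+\frac1n\Big).$$
The type inequality gives
$$\mathbb E_\varrho F\le(\mathbb E_\varrho F^t)^{1/t}\le M:=2C^*\nu\big(m^{1-t}+n^{1-t}\big)^{1/t}.$$
Hence $\mathbb Ee^{s(D-M)}\le e^{s^2V/2}$. For $r>0$, Markov's inequality with $s=r/V$ gives $\Pr(D>M+r)\le e^{-r^2/(2V)}$. Take $r=\sqrt{2V\log(1/\delta)}$. ∎

### A.5 Verification of Example 2

This section serves only to justify Remark 7.

*The space.* By Clarkson's inequalities [3], the spaces $\ell^r$ with $4/3\le r\le4$ have a common modulus of convexity. An $\ell^2$-sum of spaces with a common modulus of convexity is uniformly convex [4], so both $\mathcal B$ and $\mathcal B'$ are uniformly convex. A space whose dual is uniformly convex is uniformly Fréchet differentiable [2]. Point evaluations have norm one on both spaces. Thus $\mathcal B$ is an s.i.p. RKBS with $\nu=1$.

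*Its type.* Fix $t\in[1,2)$. For $t\le q\le2$ and $u_j\in\ell^q$,
$$\mathbb E\Big\|\sum_j\varrho_ju_j\Big\|_q^q\le\sum_x\Big(\sum_j|u_j(x)|^2\Big)^{q/2}\le\sum_j\|u_j\|_q^q.$$
So $\ell^q$ has type $q$, and hence type $t$, with constant one. This covers all but finitely many blocks of $\mathcal B'$, and the others are finite-dimensional. All blocks therefore have type $t$ with a common constant.

Kahane's inequality [9, 10] states that the $L^2$ norm of a Rademacher sum in a Banach space is at most an absolute constant times its $L^1$ norm. Writing $u_{j,k}$ for the $k$th block of $u_j\in\mathcal B'$, we obtain, with $c$ depending only on $t$,
$$\mathbb E\Big\|\sum_j\varrho_ju_j\Big\|_{\mathcal B'}^2\le c\sum_k\Big(\sum_j\|u_{j,k}\|_{q_k}^t\Big)^{2/t}\le c\Big(\sum_j\|u_j\|_{\mathcal B'}^t\Big)^{2/t}.$$
The last step is the triangle inequality in $\ell^{2/t}$. Hence $\mathcal B'$ has every type $t<2$, and $t^*(\mathcal B')=2$.

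*Failure of the bound.* Let $\mathbb P=\mathbb Q$ be uniform on $\mathcal X_k$, and let $m=n=m_k$. The $2m$ sample points are distinct with probability at least $1-\binom{2m}2/(8m^2)>3/4$. In that event,
$$|\gamma_K(\mathbb P_m,\mathbb Q_n)-\gamma_K(\mathbb P,\mathbb Q)|=\frac{(2m)^{1/q_k}}m\ge\frac{k}{\sqrt m}.$$
With $t=2$ and $\delta=1/2$, (3) would bound this quantity by a fixed multiple of $m^{-1/2}$ with probability at least $1/2$. This is impossible for large $k$. ∎
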